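# The Pass Complexity of Enclosing Balls and Maximum Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

When a dataset does not fit in memory, the cost of fitting a model is governed by the number of times the data is read. For the $(1+\varepsilon)$-approximate minimum enclosing ball in high dimension, the classical coreset algorithm makes $O(1/\varepsilon)$ passes, and the bounds of faster methods grow with the number of points. We determine the pass complexity of this problem up to a factor $O(\log^2(1/\varepsilon))$. For $n$ points and $s$ bits of memory, it is $\min\{\varepsilon^{-1/2},(\varepsilon^{-1}\log n/\log s)^{1/3}\}$, for all $s$ from a polynomial in $1/\varepsilon$ and the size of a point up to $\varepsilon^5n$. In particular, $O(\varepsilon^{-1/2}\log^2(1/\varepsilon))$ deterministic passes and $O(1/\varepsilon)$ stored points suffice for streams of any length and dimension. The algorithm optimizes a small surrogate and adapts its trust in that surrogate multiplicatively, both per point and per direction. The lower bound is unconditional and covers all randomized algorithms. The same results hold for hard-margin support vector machines.

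## 1 Introduction

Many training sets can be accessed only by scanning them from external storage. A scan is much more expensive than a computation on the few examples held in memory, so the number of scans is the natural quantity to minimize. Two basic problems in this setting are the minimum enclosing ball and the maximum-margin separator. Both have coresets whose size is independent of the dimension, but the standard constructions spend one pass on each coreset point (Bădoiu & Clarkson, 2003; Gärtner & Jaggi, 2009). One pass with small memory cannot give an accurate ball (Agarwal & Sharathkumar, 2015). To our knowledge, the number of passes that is really needed has remained open.

**Problem Setup & Streaming Setting.** We consider the problem

$$p^\star:=\min_{w\in\mathbb R^d}P(w),\qquad P(w):=\max_{i\in[n]}q_i(w),\qquad q_i(w):=\tfrac12\|w-a_i\|^2+b_i, \tag{1}$$

where $\|a_i\|\le1$. We call $(a_i,b_i)$ a point. Problem (1) covers the following two tasks, each with a difficulty parameter $Q$. Here $0<\varepsilon,\mu\le\frac12$.

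- *Enclosing ball*, $Q:=1/\varepsilon$. Report the center and radius of a ball that contains all points and is at most $1+\varepsilon$ times larger in radius than the smallest such ball.
- *Maximum margin*, $Q:=1/(\varepsilon\mu^2)$. The vectors $a_i$ are examples multiplied by their labels, and $\mu^\star:=\max_{\|w\|=1}\min_i\langle a_i,w\rangle\ge\mu$. Report a direction and a number $\hat\mu\ge(1-\varepsilon)\mu^\star$ such that the direction has margin at least $\hat\mu$.

The points arrive in a fixed, arbitrary order. We count passes and the memory kept between consecutive points. Computation is not restricted.

**Working-set model.** Our method resembles, in its ratio test and terminology, the adaptive distributed Newton method of Dünner et al. (2018). That method optimizes a cheap surrogate, judges every round by a scalar ratio, and multiplies a trust parameter $\sigma$ by a constant when the round fails. Successful rounds are limited because they make progress. Failed rounds are limited because $\sigma$ stays bounded.

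Our surrogate is the maximum in (1) over a small stored set. We keep one trust parameter for each point, which limits how often the surrogate can be wrong about that point. We also keep a matrix-valued parameter, which limits how often the solution can move in the same direction.

**Contributions.**

1. We give a deterministic algorithm with $O(\sqrt Q\log^2Q)$ passes and $O(Q)$ stored points. The best previous bound we know that depends on neither $n$ nor $d$ is $O(Q)$.
2. With sampling, the algorithm trades memory for passes. With memory $n^{c}$, for fixed $c>0$ and large $n$, it makes $O(Q^{1/3})$ passes, without logarithmic factors.
3. We prove an unconditional lower bound that matches the whole trade-off within $O(\log^2Q)$. For memory $n^c$ with $0<c<1$, it matches within a constant.

The main new tool is Lemma 4. It tracks the minimizers of a growing family of surrogates along a path whose steps are nearly orthogonal.

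## 2 Method Description

For nonempty $S\subseteq[n]$, let $P_S:=\max_{i\in S}q_i$ and $p_S:=\min_wP_S(w)\le p^\star$. The method runs in phases. A phase receives a scale $\Delta\le\frac14$ and a set $S_0$ with

$$p^\star-p_{S_0}\le2\Delta. \tag{2}$$

It returns $S\supseteq S_0$ and $\bar w$ with $P(\bar w)\le p_S+\Delta$. This implies (2) for the next phase, at scale $\Delta/2$. Within a phase we write

$$U:=\lceil600/\Delta\rceil,\qquad\delta:=\Delta/U,\qquad L:=8\ln(8U).$$

### 2.1 Working-Set Model

For a perturbation $x\in\mathbb R^d$, define

$$w_S(x):=\arg\min_w\{P_S(w)-\langle x,w\rangle\},\qquad \varphi_S(x):=\min_w\{P_S(w)-\langle x,w\rangle\}+\tfrac12\|x\|^2.$$

These are the proximal map and the Moreau envelope of the convex piecewise affine function $P_S-\frac12\|\cdot\|^2$. Hence $w_S$ is 1-Lipschitz, and $\varphi_S$ is convex and 1-smooth with $\nabla\varphi_S(x)=x-w_S(x)$. Moreover, $\varphi_S(0)=p_S$, and $\varphi_S$ is nondecreasing in $S$. The optimality condition gives $w_S(x)-x\in\operatorname{conv}\{a_i:i\in S\}$.

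A *step* inserts one point into the working set. After $u$ steps we have a set $S_u$ and a covariance matrix $\Sigma_u$. With $g\sim\mathcal N(0,\Sigma_u)$, the iterate and the model value are

$$w_u:=\mathbb E\,w_{S_u}(g),\qquad\Psi_u:=\mathbb E\,\varphi_{S_u}(g).$$

All iterates lie in the unit ball, on which each $q_i$ is 2-Lipschitz. The movement and the progress of step $u$ are

$$v_u:=w_u-w_{u-1},\qquad\psi_u:=\Psi_u-\Psi_{u-1}+\delta.$$

### 2.2 Approximation Quality of the Model

Point $i$ is a *violator* after step $u$ if

$$q_i(w_u)>p_{S_u}+\Delta/2.$$

Inserting violators as they are read makes the model accurate for each point at that moment. Later steps can destroy this accuracy. We limit the damage in two ways.

**Adaptive Choice of $\sigma$.** Each point has a weight $\sigma_i$, initially 1. When a round makes little progress, the weights of the remaining violators are multiplied by an integer $\gamma\ge2$. These points then become more likely to enter a stored sample, on which the model is checked. We write $\ell:=\lceil\log_\gamma(en)\rceil$.

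**Adaptive Choice of $\Sigma$.** Averaging over a wider Gaussian in some direction makes the iterate harder to move in that direction. We therefore widen it where movement has accumulated. Set $M_{-1}=M_0=0$ and $\Sigma_0=\Sigma_1=0$, write $G_u:=\exp(M_u/2)$, and for $u\ge1$ let

$$M_u:=M_{u-2}+\frac{v_uv_u^\top}{96L^3\psi_u},\qquad \Sigma_{u+1}:=\Sigma_u+\delta\,(G_u-G_{u^-})^2. \tag{3}$$

Here $u^-:=u-2^{a+1}$, where $2^a$ is the largest power of two dividing $\lceil u/2\rceil$. Thus odd and even steps are accumulated separately, and each sequence is cut into dyadic blocks.

We call (3) the *smoothed* rule. The *plain* rule keeps $\Sigma_u=0$.

### 2.3 Algorithm Procedure

Let $\kappa:=\min\{2\ell,192L^4\}$. We use the plain rule if $\kappa=2\ell$ and the smoothed rule otherwise. Set

$$\tau:=\Big\lceil\min\big\{(16\kappa\ell/\Delta)^{1/3},(16\kappa/\Delta)^{1/2}\big\}\Big\rceil,\qquad B:=U+\tau,\qquad m:=\lceil8\gamma B\ln(4\gamma B)\rceil.$$

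> **Algorithm 1: one phase**
>
> **Input:** $\Delta$ and $S_0$ satisfying (2). Set all $\sigma_i:=1$.
>
> Repeat the following round until $\tau$ rounds have been unsuccessful.
>
> 1. **Sweep.** Read the stream and insert every point that is a violator when it is read. In the same pass, draw $m$ independent points with probabilities proportional to $\sigma_i$.
> 2. **Local solve.** While the sample contains a violator, insert the first one.
> 3. **Evaluate** $\rho:=\Delta^{-1}\sum_u\psi_u$, where the sum is over the steps of this round.
> 4. **Adapt.** If $\rho\ge1/\tau$, the round is *successful*. Otherwise it is *unsuccessful*: record the current iterate as a *checkpoint*, and set $\sigma_i:=\gamma\sigma_i$ for every current violator $i$.
>
> **Output:** the working set $S$ and the mean $\bar w$ of the $\tau$ checkpoints.

The *deterministic variant* omits the weights, the sample and the local solve. It uses the smoothed rule, with $\kappa:=192L^4$ and $\tau:=\lceil(16\kappa/\Delta)^{1/2}\rceil$.

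The full method spends one pass finding a point $i_0$ with the largest $b_i$. Since $p^\star\le P(0)\le b_{i_0}+\frac12$, the set $\{i_0\}$ satisfies (2) with $\Delta=\frac14$. The method then runs phases with $\Delta=\frac14,\frac18,\dots$ and stops after the first phase with $\Delta\le\varepsilon$.

## 3 Implementation

**Stored Information.** Every quantity in Section 2.1 and in (3) is determined by the ordered list of inserted points. It suffices to store this list, with markers for the start of the phase, the start of the round and the checkpoints. No computed real number has to be kept between points.

**Sampling Without Storing Weights.** When point $i$ arrives, we recover $\sigma_i$ by counting the checkpoints at which it was a violator. Each of $m$ slots independently takes the point with probability $\sigma_i/\sum_{j\le i}\sigma_j$. This produces the required sample. We abort if the running sum exceeds $en$, which is unlikely by Lemma 6.

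**Local Computation.** The plain rule only solves convex quadratic programs on stored points. The smoothed rule also evaluates Gaussian integrals in their span. We take these to be exact and make no claim about running time.

## 4 Convergence Analysis

The first guarantee is independent of the length and the dimension of the stream.

**Theorem 1 (deterministic).** *Let $0<\varepsilon\le\frac14$. The deterministic variant returns $\bar w$ and $S$ with $P(\bar w)\le p_S+\varepsilon\le p^\star+\varepsilon$. It makes $O(\varepsilon^{-1/2}\log^2(1/\varepsilon))$ passes. It stores $O(1/\varepsilon)$ points and as many counters of $O(\log(1/\varepsilon))$ bits.*

Sampling gives a better bound when the memory is not too small relative to the stream.

**Theorem 2 (with sampling).** *Let $0<\varepsilon\le\frac14$ and $\bar\kappa:=\min\{\ell,\log^4(1/\varepsilon)\}$. With probability at least $0.99$, the method returns $\bar w$ and $S$ with $P(\bar w)\le p_S+\varepsilon$. It makes*

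$$O\Big(\min\big\{(\bar\kappa\ell/\varepsilon)^{1/3},\ (\bar\kappa/\varepsilon)^{1/2}\big\}\Big)$$

*passes. It stores $O(\gamma\varepsilon^{-1}\log(\gamma/\varepsilon))$ points and as many counters of $O(\log(n/\varepsilon))$ bits.*

**Corollary 3.** *The enclosing ball and maximum margin tasks can be solved within the bounds of Theorems 1 and 2, with $1/\varepsilon$ replaced by $Q$.*

**Proof Sketch**

The argument has three steps. Appendix A gives the complete proofs.

**Step 1.** We show that the movements add up almost as orthogonal vectors do, whichever points are inserted.

**Lemma 4.** *Assume (2) and consider any $u\le U$ steps. Under either rule, $\psi_k\ge\delta$ and $\|v_k\|^2\le2\psi_k$ for all $k\le u$, and*

$$\operatorname{tr}\Sigma_u\le\Delta/4,\qquad\sum_{k\le u}\psi_k\le4\Delta.$$

*Under the smoothed rule, every $J\subseteq[u]$ satisfies*

$$\Big\|\sum_{k\in J}v_k\Big\|^2\le192L^4\sum_{k\in J}\psi_k. \tag{4}$$

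*Under the plain rule, (4) holds with $2j$ in place of $192L^4$ whenever $J$ is a union of $j$ disjoint intervals.*

**Step 2.** The bound on total progress limits the working set and the successful rounds.

**Lemma 5.** *Assume (2). A member of the working set is never a violator. A phase has fewer than $U$ steps and at most $5\tau$ rounds.*

**Step 3.** After the local solve, the violators carry little weight, so the trust parameters stay bounded.

**Lemma 6.** *Assume (2). With probability at least $1-1/B$, we have $\sum_i\sigma_i\le en$ throughout the phase. In that event, each point is a violator at no more than $\ell$ checkpoints.*

Now fix a point $i$. Replace each checkpoint at which $i$ is a violator by the iterate held just after $i$ was read in that round. The modified mean is accurate for $i$. By Lemma 4, it is also close to $\bar w$.

## 5 Related Work

**Coreset Methods.** Greedy and Frank–Wolfe constructions give $O(Q)$ passes for both tasks (Bădoiu & Clarkson, 2003; Gärtner & Jaggi, 2009; Clarkson, 2010). Theorem 1 stores the same order of points and needs about the square root of this number of passes.

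**Accelerated Methods.** Smoothing the maximum (Nesterov, 2005; Soheili & Peña, 2012) leads to roughly $\sqrt{Q\log n}$ passes. The closest upper bounds are those of Carmon et al. (2021; 2024), who combine ball acceleration with sampling. They count oracle calls and time, but their sampling can be done in a pass. The exponent $1/3$, with polylogarithmic factors in $n$ and $Q$, should therefore be credited to them. Our results remove those factors for memory $n^c$, identify the correct power of $\log n$, and show that the complexity levels off near $\sqrt Q$.

**Streaming Methods.** Chan and Chen (2007) and Assadi et al. (2019) solve LP-type problems exactly, with a number of passes that grows with $d$. The latter work uses the reweighting of Clarkson (1995) with a large multiplier, as we do. Our proof of Lemma 6 combines that idea with sample compression (Littlestone & Warmuth, 1986).

**Stable Selections.** Our smoothed iterate is a variant of the Steiner points used for chasing convex bodies (Bubeck et al., 2020; Sellke, 2020). The truncation in Lemma 8 follows an idea of Bubeck et al. Those works bound total movement in a fixed norm, at a cost depending on the dimension. We adapt the covariance to control all directions at once. For this we use matrix exponential weights (Tsuda et al., 2005) and the dyadic decomposition of the Rademacher–Menshov theorem.

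**Lower Bounds.** Carmon et al. (2021) and Kornowski and Shamir (2025) prove lower bounds with the exponent corresponding to $Q^{1/3}$ in oracle models. These do not constrain an algorithm that reads the points. Our construction hides a two-party chain, like that of Arjevani and Shamir (2015), inside pointer chasing (Nisan & Wigderson, 1993).

## 6 Optimality of the Method

**Theorem 7.** *Consider either task, with $Q\ge10^4$. Let $s\ge1$, $n\ge Q^5s$, $d\ge Q^3\ln(Qs)$ and $h:=\lfloor\ln n/\ln(Q^5s)\rfloor$. Suppose a randomized algorithm uses $s$ bits of memory and succeeds with probability at least $2/3$ on every instance with at most $n$ points in $\mathbb R^d$. Then it makes*

$$\Omega\big(\min\{(hQ)^{1/3},\ Q^{1/2}\}\big)$$

*passes. This holds even if it reports only the radius or the number $\hat\mu$.*

The proof is in Appendix B. To compare the bounds, suppose that a point occupies $\beta\ge\log(nQ)$ bits, that $d\ge Q^3\ln(Qs)$, and that $(\beta Q)^C\le s\le n/Q^5$ for a large absolute constant $C$. With $\gamma=\lfloor\sqrt s\rfloor$, our method fits in $s$ bits, and both $\ell$ and $h$ are $\Theta(\log n/\log s)$. The optimal number of passes is thus

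$$\min\Big\{\sqrt Q,\ \Big(\frac{Q\log n}{\log s}\Big)^{1/3}\Big\}$$

up to a factor $O(\log^2Q)$. If $s=n^c$ for a constant $c$, then $\ell$ and $\bar\kappa$ are bounded, and the optimal number is $\Theta(Q^{1/3})$.

## 7 Conclusion

We have characterized the trade-off between passes and memory for enclosing balls and maximum margins in high dimension. The algorithm adapts a working-set surrogate through multiplicative trust parameters, and its analysis rests on keeping these parameters bounded. For very long streams, a gap of $O(\log^2Q)$ remains. Our constants are not optimized, and a practical version of the smoothed rule is left open.

# Appendix

## A Analysis

We first control a single step and then all steps together. Next we bound the number of rounds and the weights. Finally we combine these bounds.

We use the Golden–Thompson inequality: $\operatorname{tr}e^{M+M'}\le\operatorname{tr}(e^Me^{M'})$ for symmetric matrices $M,M'$. We also use that $M\preceq M'$ implies $\operatorname{tr}e^M\le\operatorname{tr}e^{M'}$.

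### A.1 Movement in a Single Step

**Lemma 8.** *Assume (2), $\Sigma_{k-1}\preceq\Sigma_k$ and $\operatorname{tr}\Sigma_k\le\Delta/4$. Then*

$$\psi_k\ge\delta,\qquad\|v_k\|^2\le2\psi_k,\qquad v_k^\top\Sigma_{k-1}v_k\le L\psi_k^2.$$

*Proof.* Let $g\sim\mathcal N(0,\Sigma_{k-1})$ and $g'\sim\mathcal N(0,\Sigma_k-\Sigma_{k-1})$ be independent, and define

$$H(x):=\mathbb E\,\varphi_{S_k}(x+g')-\varphi_{S_{k-1}}(x).$$

Jensen's inequality and $S_{k-1}\subseteq S_k$ give $H\ge0$. By the definitions,

$$\mathbb EH(g)=\psi_k-\delta,\qquad\mathbb E\nabla H(g)=-v_k.$$

In particular, $\psi_k\ge\delta$.

Since $H$ is a 1-smooth function minus a convex function,

$$0\le H(y)\le H(x)+\langle\nabla H(x),y-x\rangle+\tfrac12\|y-x\|^2. \tag{5}$$

Taking $y=x-\nabla H(x)$ gives $\|\nabla H(x)\|^2\le2H(x)$. Hence $\|v_k\|^2\le\mathbb E\|\nabla H(g)\|^2\le2\psi_k$.

For the last claim we need the second moment of $H(g)$. Smoothness and (2) give

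$$H(0)\le p^\star+\tfrac12\operatorname{tr}\Sigma_k-p_{S_0}\le\tfrac{17}8\Delta.$$

Inequality (5) at $x=0$, together with $\|\nabla H(0)\|^2\le2H(0)$, gives $H(g)\le2H(0)+\|g\|^2$. Since $\mathbb E\|g\|^4\le3(\operatorname{tr}\Sigma_{k-1})^2$, it follows that $(\mathbb EH(g)^2)^{1/2}\le5\Delta$.

Write $g=\Sigma_{k-1}^{1/2}\zeta$ with $\zeta$ standard Gaussian. Fix a unit vector $x$ and let $\chi:=\langle x,\zeta\rangle$. Gaussian integration by parts gives

$$\big|\langle x,\Sigma_{k-1}^{1/2}v_k\rangle\big|=\big|\mathbb E[H(g)\chi]\big|.$$

We split the expectation at $|\chi|=\sqrt L$. Using $H\ge0$ on the central part and Hölder's inequality on the tail,

$$\big|\mathbb E[H(g)\chi]\big|\le\sqrt L\,(\psi_k-\delta)+5\Delta\,\big(\mathbb E\chi^4\cdot\Pr[|\chi|>\sqrt L]\big)^{1/4}.$$

The last term is at most $5\Delta(6e^{-L/2})^{1/4}\le8\Delta e^{-L/8}=\delta$. The total is therefore at most $\sqrt L\,\psi_k$. Maximizing over $x$ proves the claim. ∎

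### A.2 Near-Orthogonality of the Steps

*Proof of Lemma 4.* Under either rule, the covariances are nondecreasing. Whenever $u\le U$ and $\operatorname{tr}\Sigma_u\le\Delta/4$, Lemma 8 applies to all $k\le u$. Smoothness also gives $\Psi_u\le p^\star+\Delta/8$, so

$$\sum_{k\le u}\psi_k=\Psi_u-p_{S_0}+u\delta\le2\Delta+\Delta/8+\Delta\le4\Delta. \tag{6}$$

*Plain rule.* The trace condition is trivial. For $k<k'$, strong convexity of $P_{S_k}$ gives

$$p_{S_{k'}}\ge P_{S_k}(w_{k'})\ge p_{S_k}+\tfrac12\|w_{k'}-w_k\|^2.$$

This proves the claim for one interval. The Cauchy–Schwarz inequality extends it to $j$ intervals.

*Smoothed rule.* We prove $\operatorname{tr}\Sigma_u\le\Delta/4$ by induction. It holds for $u\le1$. Assume it for some $u\le U$, and write $T_k:=\operatorname{tr}(e^{M_k}-I)$.

First we compare $e^{M_k}$ with the covariance. Passing from $k$ to $k^-$ deletes the lowest nonzero binary digit of $\lceil k/2\rceil$. Hence the chain $k,k^-,k^{--},\dots$ reaches $0$ or $-1$ in at most $1+\log_2U\le L-1$ moves. Along this chain, $G_k$ equals $I$ plus the sum of the differences $G_j-G_{j^-}$. The Cauchy–Schwarz inequality and (3) give

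$$x^\top e^{M_k}x=\|G_kx\|^2\le L\big(\|x\|^2+\delta^{-1}x^\top\Sigma_{k+1}x\big)\qquad(-1\le k\le u). \tag{7}$$

Apply (7) with index $k-2$ and $x=v_k$. By Lemma 8, for $1\le k\le u$,

$$v_k^\top e^{M_{k-2}}v_k\le L\big(2\psi_k+L\psi_k^2/\delta\big)\le3L^2\psi_k^2/\delta.$$

Next we bound the growth of $T_k$. The vector $z:=v_k/\sqrt{96L^3\psi_k}$ has norm at most 1, so $e^{zz^\top}\preceq I+2zz^\top$. Golden–Thompson yields

$$0\le T_k-T_{k-2}\le2z^\top e^{M_{k-2}}z\le\frac{\psi_k}{16L\delta}.$$

Summing over $k\le u$ and using (6),

$$T_u+T_{u-1}\le\frac{U}{4L}. \tag{8}$$

Finally we bound the trace of the covariance. Since $M_k\succeq M_{k^-}$, Golden–Thompson gives

$$\operatorname{tr}(G_kG_{k^-})\ge\operatorname{tr}e^{(M_k+M_{k^-})/2}\ge\operatorname{tr}e^{M_{k^-}}.$$

Expanding the square, we obtain $\operatorname{tr}\big[(G_k-G_{k^-})^2\big]\le T_k-T_{k^-}$.

For a fixed parity of $k$ and a fixed length $k-k^-$, the intervals $(k^-,k]$ are disjoint. There are at most $L$ possible lengths. Therefore

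$$\operatorname{tr}\Sigma_{u+1}\le\delta\sum_{k\le u}(T_k-T_{k^-})\le\delta L\,(T_u+T_{u-1})\le\Delta/4.$$

This completes the induction.

The matrices $M_u$ and $M_{u-1}$ are positive semidefinite, so (8) bounds their eigenvalues by $\ln(1+U)\le L$. Thus

$$\sum_{k\le u}\frac{v_kv_k^\top}{\psi_k}=96L^3(M_u+M_{u-1})\preceq192L^4I.$$

For every unit vector $x$, it follows that

$$\Big\langle x,\sum_{k\in J}v_k\Big\rangle^2\le\Big(\sum_{k\in J}\psi_k\Big)\sum_{k\in J}\frac{\langle x,v_k\rangle^2}{\psi_k}\le192L^4\sum_{k\in J}\psi_k.$$

This is (4). ∎

### A.3 Bound on the Number of Steps and Successful Rounds

*Proof of Lemma 5.* Comparing $w_S(x)$ with $w_S(0)$ in the definition of $w_S(x)$ gives

$$P_S(w_S(x))\le p_S+\langle x,w_S(x)-w_S(0)\rangle\le p_S+\|x\|^2.$$

By Jensen's inequality and Lemma 4, for $u\le U$,

$$P_{S_u}(w_u)\le p_{S_u}+\operatorname{tr}\Sigma_u\le p_{S_u}+\Delta/4. \tag{9}$$

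So members of $S_u$ are not violators.

The point inserted in step $k$ was a violator before that step and satisfies (9) after it. Its function $q_i$ is 2-Lipschitz on the unit ball, so

$$\Delta/4<2\|v_k\|+p_{S_k}-p_{S_{k-1}}.$$

Suppose $U$ steps occur. Lemma 4 gives $\sum_{k\le U}\|v_k\|^2\le8\Delta$. Summing the last inequality then yields

$$U\Delta/4<2\sqrt{8U\Delta}+2\Delta.$$

This is false because $U\Delta\ge600$ and $\Delta\le\frac14$. Hence there are fewer than $U$ steps.

A successful round contributes at least $\Delta/\tau$ to the sum in (6). There are thus at most $4\tau$ successful rounds, in addition to the $\tau$ unsuccessful ones. ∎

### A.4 Boundedness of the Weights

*Proof of Lemma 6.* Condition on the history before a round. This fixes the weights and the outcome of the sweep. Let $k$ be the number of insertions made by the local solve. Call the round *bad* if the violators at its end carry more than a fraction $(k+1)/(\gamma B)$ of the total weight.

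By Lemma 5, the local solve uses distinct sample slots, and $k<B\le m/2$. Fix $k$ and an ordered list of $k$ distinct slots, and condition on their contents. If the local solve inserts exactly this list, its final violator set is determined, and the other $m-k$ independent slots must all avoid that set. If the set is heavy enough to make the round bad, this has probability at most

$$\exp\Big(-\frac{(k+1)m}{2\gamma B}\Big)\le m^{-2(k+1)}.$$

Here we used $m\ge4\gamma B\ln m$. To check it, put $x=4\gamma B$. Then $m\ge2x\ln x$ and $\ln(2x\ln x)\le2\ln x$, and $t/\ln t$ is increasing for $t\ge e$.

There are at most $m^k$ lists of length $k$. So a round is bad with probability at most $\sum_{k\ge0}m^{-k-2}\le2/m^2$. A phase has at most $5B$ rounds, so with probability at least $1-10B/m^2\ge1-1/B$ none is bad.

In that event, an unsuccessful round with $k$ local insertions multiplies the total weight by at most $1+(k+1)/B$. Over the unsuccessful rounds, the numbers $k+1$ sum to at most $U+\tau=B$. Hence $\sum_i\sigma_i\le en$ at all times. A point that is a violator at $j$ checkpoints has weight $\gamma^j\le en$, so $j\le\ell$. ∎

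### A.5 Final Convergence Result

*Proof of Theorems 1 and 2.* Consider a phase satisfying (2), with final working set $S$. If sampling is used, assume the event of Lemma 6.

Fix a point $i$, and let $j$ be the number of checkpoints at which it is a violator. Then $j\le\tau$, and with sampling also $j\le\ell$. In both variants, the choice of $\tau$ gives

$$\tau^3\ge16\kappa j/\Delta. \tag{10}$$

Replace each of these $j$ checkpoints by the iterate held immediately after the sweep of that round processed $i$. By Lemma 5, $i$ was not a violator at that moment. Let $\tilde w$ be the mean of the resulting $\tau$ vectors. Each of them satisfies $q_i\le p_S+\Delta/2$, so by convexity $q_i(\tilde w)\le p_S+\Delta/2$.

We have $\tau(\bar w-\tilde w)=\sum_{k\in J}v_k$, where $J$ consists of one interval of steps from each of $j$ unsuccessful rounds. The ratio test gives $\sum_{k\in J}\psi_k\le j\Delta/\tau$. Lemma 4 applies with constant $\kappa$, because under the plain rule $2j\le2\ell=\kappa$. With (10),

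$$\|\bar w-\tilde w\|^2\le\frac{\kappa j\Delta}{\tau^3}\le\frac{\Delta^2}{16}.$$

Therefore $q_i(\bar w)\le p_S+\Delta/2+2\cdot\Delta/4=p_S+\Delta$. Since $i$ was arbitrary, the phase is correct.

The phases fail with total probability at most $\sum1/B\le\sum\Delta/600<0.01$. Each round takes one pass, so a phase takes at most $5\tau$ passes. The scales decrease geometrically, and the last exceeds $\varepsilon/2$. Summing over the phases gives the stated pass counts.

The working set has size $1+\sum U=O(1/\varepsilon)$ at most. Since $\kappa\le192L^4$, we have $\tau=O(U)$, so $B=O(1/\varepsilon)$ and $m=O(\gamma\varepsilon^{-1}\log(\gamma/\varepsilon))$. Section 3 now gives the memory bounds. ∎

*Proof of Corollary 3.* For the enclosing ball, we may assume that the points are not all equal. One pass finds the point farthest from the first point. Translate the first point to the origin and scale this distance to 1. The optimal radius $R^\star$ is then at least $\frac12$.

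Solve (1) with $b_i=0$ to accuracy $\varepsilon'=\varepsilon/4$. The ball with center $\bar w$ and squared radius $2(p_S+\varepsilon')$ contains all points. This squared radius is at most $(R^\star)^2+\varepsilon/2\le(1+\varepsilon)^2(R^\star)^2$.

For the margin, take $b_i=-\frac12\|a_i\|^2$. Then $q_i(w)=\frac12\|w\|^2-\langle a_i,w\rangle$ and $p^\star=-\frac12(\mu^\star)^2$. Solve (1) to accuracy $\varepsilon'=\varepsilon\mu^2/2$ and set

$$\hat\mu^2:=-2(p_S+\varepsilon')\ge(1-\varepsilon)(\mu^\star)^2.$$

Since $P(\bar w)\le-\frac12\hat\mu^2<0$, the vector $\bar w$ is nonzero and its direction has a positive margin $\bar\mu$. Moreover, $P(\bar w)=\frac12\|\bar w\|^2-\bar\mu\|\bar w\|\ge-\frac12\bar\mu^2$. Hence $\bar\mu\ge\hat\mu\ge(1-\varepsilon)\mu^\star$. ∎

## B Lower Bound

### B.1 Pointer Chasing with Permutations

Let $N$ be even, and let $\pi_1,\dots,\pi_r$ be independent uniform permutations of $[N]$. Alice holds those with odd index and Bob those with even index. Define $j_0:=1$ and $j_t:=\pi_t(j_{t-1})$. The following lemma is the standard pointer-chasing argument, adapted to permutations.

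**Lemma 9.** *Suppose the players alternately send $r$ messages of $s$ bits each, with Bob first. Let $\eta:=r(s+\ln N)$. If $N>(12r)^4\eta$, then any guess of the parity of $j_r$ from the messages is correct with probability less than $2/3$.*

*Proof.* By averaging, we may fix all random bits of the protocol. Let $Y_t$ be the $t$-th message, and let $Z_t:=(Y_1,j_1,Y_2,\dots,j_{t-1},Y_t)$. Each entry of $Z_t$ is a function of the earlier entries and one player's input. So the two inputs are independent given $Z_t$. The entropy of $Z_t$, in nats, is at most $\eta$.

Let $\theta_t$ be the expected total variation distance between the law of $j_t$ given $Z_t$ and the uniform law. Since Bob speaks first, $\theta_1=0$.

Given $Z_t$, both $j_t$ and $Y_{t+1}$ are determined by the owner of $\pi_t$, who does not own $\pi_{t+1}$. Hence the law of $j_{t+1}$ given $Z_{t+1}$ is the law of $\pi_{t+1}(j)$ given $Z_t$, taken at $j=j_t$. Replacing $j_t$ by a uniform index costs at most $\theta_t$, so

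$$\theta_{t+1}\le\theta_t+\frac1N\sum_{j\in[N]}\mathbb E\,\mathrm{TV}\big(\operatorname{law}(\pi_{t+1}(j)\mid Z_t),\ \mathrm{uniform}\big). \tag{11}$$

Put $k:=\lceil\sqrt{\eta N}\rceil\le2\sqrt{\eta N}\le N/2$. For any set $J$ of $k$ indices, the joint entropy of $(\pi_{t+1}(j))_{j\in J}$ is at least $k\ln(N-k)$. By subadditivity,

$$\sum_{j\in J}\operatorname{Ent}(\pi_{t+1}(j)\mid Z_t)\ge k\ln(N-k)-\eta.$$

Averaging over all such sets $J$ gives

$$\frac1N\sum_j\big(\ln N-\operatorname{Ent}(\pi_{t+1}(j)\mid Z_t)\big)\le\frac\eta k+\frac{2k}N\le5\sqrt{\eta/N}.$$

The left side is the average relative entropy to the uniform law. By the inequalities of Pinsker and Jensen, the last term of (11) is at most $2(\eta/N)^{1/4}<1/(6r)$. Thus $\theta_r<1/6$, and the guess is correct with probability at most $\frac12+\theta_r<\frac23$. ∎

### B.2 Reduction to Enclosing Balls and Margins

*Proof of Theorem 7.*

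**Parameters.** Replace $h$ by $\min\{h,\lfloor\sqrt Q/100\rfloor\}$, which is at least 1. It now suffices to prove a bound of $\Omega((hQ)^{1/3})$ passes.

We have $2h\le(hQ)^{1/3}/10$. Let $r$ be the largest multiple of $2h$ not exceeding $(hQ)^{1/3}/10$, and let $D:=\sqrt{2r^3/h}$. Then

$$r\ge(hQ)^{1/3}/20,\qquad12r\le\sqrt Q,\qquad4\le D\le\sqrt{Q/500}.$$

Let $N$ be the smallest even integer with $N\ge Q^4s$. Then

$$(12r)^4\,r(s+\ln N)\le Q^{5/2}s\,(3+4\ln Q)<N,$$

so Lemma 9 applies.

**Edges.** Take orthonormal vectors $\mathbf e_0$ and $\mathbf e_{t,j}$ for $t\in[r]$ and $j\in[N]$. Then redefine $\mathbf e_{r,j}:=0$ for odd $j$.

- Layer 1 consists of the single edge $r^{-1/2}\mathbf e_0-\mathbf e_{1,\pi_1(1)}$.
- Layer $t\ge2$ consists of the edges $\mathbf e_{t-1,j}-\mathbf e_{t,\pi_t(j)}$ for $j\in[N]$.

Layer $t$ is known to the owner of $\pi_t$. Every edge has squared norm in $[1,2]$, and different layers of the same player have disjoint supports.

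**Vectors.** Each player splits their $r/2$ layers into groups of $h$. For every group, and every choice of one edge from each layer in it, the player forms

$$z:=\frac1{\sqrt{2h}}\sum(\text{chosen edges})-\frac{\mathbf e_0}D.$$

There are at most $rN^h\le(Q^5s)^h\le n$ such vectors. Each satisfies $0.45\le\|z\|\le1.25$ and $\|z\|_1\le2\sqrt r$.

Suppose $j_r$ is odd. Then the edges along the path $j_1,\dots,j_r$ sum to $r^{-1/2}\mathbf e_0$. Consequently, the $r/h$ vectors $z$ formed from these edges have mean

$$\frac hr\cdot\frac{\mathbf e_0}{\sqrt{2hr}}-\frac{\mathbf e_0}D=0.$$

Suppose $j_r$ is even, and let $y:=\mathbf e_0+r^{-1/2}\sum_t\mathbf e_{t,j_t}$. This vector is orthogonal to every edge on the path. Since the $\pi_t$ are permutations, no other edge meets its support. Hence $\langle y,z\rangle=-1/D$ for every $z$. Also $\|y\|^2=2$ and $\|y\|_1\le2\sqrt r$.

**Reducing the dimension.** There are at most $Q^5s$ basis vectors. Map each to an independent uniform vector in $\{\pm d^{-1/2}\}^d$. Since $d\ge Q^3\ln(Qs)>1024\,Q^2\ln(Q^5s)$, Hoeffding's inequality and a union bound give an outcome in which all distinct images have inner product at most $1/(16Q)$ in absolute value. Fix the corresponding linear map $\Phi$, which does not depend on the permutations. It satisfies

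$$|\langle\Phi x,\Phi x'\rangle-\langle x,x'\rangle|\le\frac{\|x\|_1\|x'\|_1}{16Q}.$$

For the vectors above, this error is at most $r/(4Q)\le1/(4D)\le1/16$. Hence $0<\|\Phi z\|\le\frac32$ and $\|\Phi y\|\le\frac32$. Define the unit vectors $\hat z:=\Phi z/\|\Phi z\|$.

- If $j_r$ is odd, their convex hull contains the origin.
- If $j_r$ is even, the unit vector $x:=-\Phi y/\|\Phi y\|$ satisfies $\langle x,\hat z\rangle\ge\frac{3}{4D}\cdot\frac49=\frac1{3D}\ge\omega$ for every $\hat z$, where $\omega:=\sqrt{50/Q}$.

**Enclosing ball.** Use the vectors $\hat z$ as points. In the odd case, take a convex combination of them that equals zero. For any center $w$, the same combination of the values $\|\hat z-w\|^2$ equals $1+\|w\|^2$. So the optimal radius is at least 1.

In the even case, the center $\omega x$ gives squared radius at most $1-\omega^2=1-50\varepsilon$. Since $(1+\varepsilon)^2(1-50\varepsilon)<1$, the reported radius determines the parity of $j_r$.

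**Maximum margin.** Use the unit vectors $(\mu,\sqrt{1-\mu^2}\,\hat z)$. The slack in the bound on $d$ leaves room for the extra coordinate. The optimal margin is the distance from the origin to the convex hull of these vectors. It equals $\mu$ in the odd case. In the even case it is at least

$$\sqrt{\mu^2+\tfrac34\omega^2}\ge\mu\sqrt{1+37\varepsilon}>\frac{\mu}{1-\varepsilon},$$

where we used $(1-\varepsilon)^{-2}\le1+6\varepsilon$ for $\varepsilon\le\frac12$. So $\hat\mu$ also determines the parity.

**Simulation.** Place Bob's points before Alice's in the stream. The players simulate each pass by exchanging the memory state twice, and the last message determines the output. An algorithm with at most $r/2$ passes would therefore contradict Lemma 9. Hence more than $r/2\ge(hQ)^{1/3}/40$ passes are necessary. ∎
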